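# A Short Convergence Proof for the Deep BSDE Method with Quadratic Generators

Claude

*Autonomous unpublished manuscript*

## Abstract

The main theorem of Zheng, Yue, Xia and Li gives two error bounds for the Deep BSDE method applied to Hamilton–Jacobi–Bellman (HJB) equations with quadratic gradient growth. We derive both bounds from the basic energy inequality for BSDEs, applied to the interpolated scheme. The proof needs no auxiliary backward scheme, path regularity theorem or truncation rate.

The argument also strengthens the result. The time discretization term in the squared error improves from $h^{1/2}$ to $h$, and the truncation term disappears when the terminal function or the exact control is bounded. For the companion theorem on Allen–Cahn equations, we prove the first inequality and show that the second is false.

## 1 Introduction

The Deep BSDE method of E, Han and Jentzen [7] approximates a value $u(0,\xi)$ of the solution of

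$$
\partial_tu+\tfrac12\operatorname{Tr}(\sigma\sigma^{T}D_x^2u)+\mu\cdot\nabla_xu+f(t,x,u,\sigma^{T}\nabla_xu)=0,\qquad u(T,\cdot)=g. \tag{1}
$$

It runs the associated backward stochastic differential equation (BSDE) forward in time and trains neural networks to reduce the terminal mismatch. A convergence theorem must show that a small loss forces a small error, and that good networks achieve a small loss.

For Lipschitz generators, the terminal loss was studied in continuous time by Cvitanić and Zhang [6]. Two-sided a posteriori estimates are due to Bender and Steiner [3], and Han and Long [8] analyzed the Deep BSDE method itself. Extensions cover non-Lipschitz diffusion coefficients [12], McKean–Vlasov equations [17], and strong coupling with projected network outputs [2]. Quadratic generators are usually handled by truncation, as in Imkeller and dos Reis [11], Chassagneux and Richou [5] and, for a deep backward scheme with reflection, [1].

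Zheng, Yue, Xia and Li [19, Theorem 5] state a convergence theorem for quadratic generators such as $f=-\frac12|z|^2$. Their argument passes through a truncated BSDE, a Bouchard–Touzi–Zhang scheme and a perturbation of that scheme. It imports a truncation rate from [11], proved there by Malliavin calculus, and path regularity estimates from [5]. We know of no other proof in the literature.

**Main contributions.** We insert the numerical solution into the continuous equation, whereas [19] inserts the continuous solution into a discrete scheme. The numerical control is constant on each time step, so the resulting residual contains no increment in $z$. For $f=-\frac12|z|^2$ the residual is zero. This is the a posteriori viewpoint of [3, 6, 12], and it gives the following results.

1. **A short proof of the HJB theorem.** Theorem 3 contains both inequalities of [19, Theorem 5], for the whole class of quadratic generators considered there.
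2. **An estimate without truncation.** Theorem 2 compares the scheme directly with the quadratic BSDE. It uses one stopping time and an exponential change of variable in the manner of Kobylanski [14]. The usual stability estimate [11, Lemma 3.2] needs higher moments of the terminal mismatch. Ours needs only the second moment, which is the loss.
3. **The Allen–Cahn case.** Theorem 4 proves the a posteriori bound in [19, Theorem 2] and shows that the accompanying bound on the minimal loss fails. This part is independent of the HJB proof.

**Outline of the article.** Section 2 fixes notation and Section 3 contains the convergence analysis. Section 4 gives examples that limit possible improvements, and Section 5 concludes. The assumptions are listed in Appendix A. Theorems 2 and 4 are proved in Appendices B and C.

## 2 Deep BSDE Method

### 2.1 Forward Backward Stochastic Differential Equation (FBSDE)

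Let $W$ be a $d$-dimensional Brownian motion with its augmented filtration $(\mathcal F_t)$. We write $\mathbb E_t=\mathbb E[\,\cdot\mid\mathcal F_t]$, $\|\cdot\|_p$ for the norm of $L^p(\Omega)$, and $\|U\|_{\mathcal H}^2=\mathbb E\int_0^T|U_t|^2dt$. For $\xi\in\mathbb R^d$, equation (1) corresponds to

$$
\begin{aligned}
dX_t&=\mu(t,X_t)\,dt+\sigma(t,X_t)\,dW_t,& X_0&=\xi,\\
dY_t&=-f(t,X_t,Y_t,Z_t)\,dt+Z_t\cdot dW_t,& Y_T&=g(X_T).
\end{aligned}\tag{2}
$$

A *solution* is a progressively measurable pair $(Y,Z)$ satisfying (2), with $Y$ continuous and $\sup_t\mathbb EY_t^2+\|Z\|_{\mathcal H}^2<\infty$.

### 2.2 Implementation of the Deep BSDE Method

Take a grid $\pi:0=t_0<\dots<t_N=T$ with steps $\Delta t_n$, Brownian increments $\Delta W_n$ and mesh $h$. Starting from $X_0^\pi=\xi$ and $Y_0^\pi=\theta_{u_0}$, set

$$
\begin{aligned}
X_{n+1}^\pi&=X_n^\pi+\mu(t_n,X_n^\pi)\Delta t_n+\sigma(t_n,X_n^\pi)\Delta W_n,\\
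Y_{n+1}^\pi&=Y_n^\pi-f_n\Delta t_n+Z_n^\theta\cdot\Delta W_n,\qquad f_n=f(t_n,X_n^\pi,Y_n^\pi,Z_n^\theta).
\end{aligned}\tag{3}
$$

Here $Z_n^\theta=\phi_n(X_n^\pi)$, and the factor $\sigma^T$ is included in $\phi_n$. The parameter $\theta$ consists of a free real number $\theta_{u_0}$ and functions $\phi_n$ chosen independently from network classes $\mathcal N_n$. The loss is

$$
\mathcal L(\theta)=\mathbb E|g(X_N^\pi)-Y_N^\pi|^2. \tag{4}
$$

Under Assumption 1, $X_T$ has moments of all orders, and the classical strong estimate for the Euler scheme [13] gives

$$
\max_{n<N}\ \sup_{t_n\le t\le t_{n+1}}\|X_t-X_n^\pi\|_4+\|X_T-X_N^\pi\|_4\le C\sqrt h. \tag{5}
$$

## 3 Convergence of the Deep BSDE Method

In Sections 3.1 and 3.2, Assumptions 1 and 2 of Appendix A are in force. In particular, $|Z_n^\theta|\le B$ and

$$
|f|\le K(1+|y|+|z|^2),\qquad |f(t,x,y,z)-f(t,x,y',z')|\le K|y-y'|+K(1+|z|+|z'|)|z-z'|.
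$$

The letter $C$ denotes constants depending only on the data of (2), and $C_B$ denotes constants of the form $Ce^{CB^2}$. Neither depends on the grid, the network classes or $\theta$.

For $t_n\le t<t_{n+1}$, interpolate the scheme by

$$
\hat Z_t=Z_n^\theta,\qquad \hat Y_t=Y_n^\pi-f_n\,(t-t_n)+Z_n^\theta\cdot(W_t-W_{t_n}),\qquad r_t=f_n-f(t,X_t,\hat Y_t,\hat Z_t).
$$

With $\hat Y_T=Y_N^\pi$, the process $\hat Y$ is continuous and

$$
d\hat Y_t=-\big(f(t,X_t,\hat Y_t,\hat Z_t)+r_t\big)\,dt+\hat Z_t\cdot dW_t. \tag{6}
$$

The distance from the scheme to a pair $(Y,Z)$ is

$$
\operatorname{Err}(Y,Z)=\max_n\mathbb E|Y_{t_n}-Y_n^\pi|^2+\|Z-\hat Z\|_{\mathcal H}^2.
$$

### 3.1 Convergence Analysis for Truncated Generators

For $f=-\frac12|z|^2$ we have $r=0$, and the first lemma can be skipped.

**Lemma 1 (Residual).** *We have $\|r\|_{\mathcal H}^2\le C_B(1+\theta_{u_0}^2)h$ and $\|r\|_{\mathcal H}^2\le C_B(h+\mathcal L(\theta))$.*

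*Proof.* Put $R=1+B^2+\max_n\|Y_n^\pi\|_4$. By (3) and the Burkholder–Davis–Gundy inequality,

$$
\|Y_n^\pi\|_4\le|\theta_{u_0}|+CB+K\sum_{k<n}(1+B^2+\|Y_k^\pi\|_4)\Delta t_k.
$$

Gronwall's lemma gives $R\le C(1+B^2+|\theta_{u_0}|)$. The two terms defining $r_t$ have the same $z$-argument, so Assumption 2 and (5) yield

$$
\|r_t\|_2\le CR\big(\sqrt h+\|X_t-X_n^\pi\|_4\big)+K\|\hat Y_t-Y_n^\pi\|_2\le CR\sqrt h.
$$

This is the first bound.

Next, $Y_n^\pi=\mathbb E_{t_n}Y_{n+1}^\pi+f_n\Delta t_n$ implies

$$
(1-K\Delta t_n)\,\mathbb E|Y_n^\pi|\le\mathbb E|Y_{n+1}^\pi|+K(1+B^2)\Delta t_n.
$$

Since $Kh\le\frac12$ and $\mathbb E|Y_N^\pi|\le C+\mathcal L(\theta)^{1/2}$, iteration gives $\theta_{u_0}^2\le C_B(1+\mathcal L(\theta))$. The second bound now follows from the first. ∎

**Lemma 2 (The standard energy inequality).** *Let $\tau\le T$ be a stopping time. Suppose that $dV=-\alpha\,dt+H\cdot dW$ on $[0,\tau]$, that $\mathbb E\big[\sup_{t\le\tau}V_t^2+\int_0^\tau|H|^2dt\big]<\infty$, and that*

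$$
2V\alpha\le\lambda V^2+\tfrac12|H|^2+\rho^2
$$

*for a constant $\lambda\ge0$ and a process $\rho$. Then*

$$
\sup_t\mathbb EV_{t\wedge\tau}^2+\mathbb E\int_0^\tau|H|^2dt\le3e^{\lambda T}\big(\mathbb EV_\tau^2+\|\rho\|_{\mathcal H}^2\big).
$$

*Proof.* By Itô's formula, the drift of $e^{\lambda s}V_s^2$ is at least $e^{\lambda s}(\frac12|H_s|^2-\rho_s^2)$. Its stochastic integral is a martingale by the integrability assumption. Integrate from $t\wedge\tau$ to $\tau$ and take expectations. ∎

Let $\varphi^B$ be the projection onto $\{|z|\le B\}$, and let $f^B(t,x,y,z)=f(t,x,y,\varphi^B(z))$. This generator is $K$-Lipschitz in $y$ and $b$-Lipschitz in $z$, where

$$
b=K(1+2B).
$$

It is also bounded at $(y,z)=(0,0)$. By the theorem of Pardoux and Peng [16], equation (2) with generator $f^B$ therefore has a unique solution $(Y^B,Z^B)$, and $\mathbb E\sup_t|Y_t^B|^2<\infty$. Lemma 2 with $V=Y^B$, $\lambda=2K+1$ and $\rho=K(1+B^2)$ gives

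$$
\sup_t\mathbb E|Y_t^B|^2+\|Z^B\|_{\mathcal H}^2\le C_B. \tag{7}
$$

**Theorem 1 (Two-sided estimate).** *For every $\theta$,*

$$
\operatorname{Err}(Y^B,Z^B)\le C_B\big(h+\mathcal L(\theta)\big), \tag{8}
$$

$$
\mathcal L(\theta)\le C_B\big(h+|Y_0^B-\theta_{u_0}|^2+\|Z^B-\hat Z\|_{\mathcal H}^2\big). \tag{9}
$$

*Proof.* Since $|\hat Z|\le B$, we may replace $f$ by $f^B$ in (6). Hence $D=Y^B-\hat Y$ and $U=Z^B-\hat Z$ satisfy

$$
dD=-a\,dt+U\cdot dW,\qquad |a|\le K|D|+b|U|+|r|.
$$

Since $D_T=g(X_T)-Y_N^\pi$, estimate (5) gives

$$
\big|\,\|D_T\|_2-\mathcal L(\theta)^{1/2}\big|\le C\sqrt h. \tag{10}
$$

We have $2Da\le(2K+2b^2+1)D^2+\frac12|U|^2+r^2$. Thus (8) follows from Lemma 2, Lemma 1 and (10).

Reading the same equation forward in time gives

$$
\mathbb ED_t^2\le3D_0^2+C\int_0^t\mathbb ED_s^2\,ds+C(1+b^2)\|U\|_{\mathcal H}^2+C\|r\|_{\mathcal H}^2.
$$

By Lemma 1 and (7), $\|r\|_{\mathcal H}^2\le C_B(h+D_0^2)$. Gronwall's lemma and (10) give (9). ∎

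### 3.2 Convergence Analysis for HJB Type Equations

The same estimates hold for the untruncated equation under the usual BMO condition: there is a constant $\Lambda$ such that

$$
\mathbb E_\tau\int_\tau^T|Z_t|^2dt\le\Lambda\quad\text{for every stopping time }\tau\le T. \tag{11}
$$

This condition holds in the following two cases.

- **$Z$ is bounded.** This includes $f=-\frac12|z|^2$ with $\mu=0$, constant $\sigma$ and Lipschitz $g$, as in the HJB benchmark of [7]. There $u(t,x)=-\log\mathbb Ee^{-g(x+\sigma W_{T-t})}$ is uniformly Lipschitz in $x$.
- **$Y$ is bounded.** For $\kappa=2K+2$, the bounded process $e^{\kappa Y}$ has drift at least $\kappa e^{\kappa Y}(|Z|^2-K-K|Y|)$, which gives (11) after localization. A solution with bounded $Y$ exists whenever $g$ is bounded [14]. This is the setting of the truncation theorem of [11] invoked in [19].

**Theorem 2 (Two-sided estimate without truncation).** *Let $(Y,Z)$ solve (2) and satisfy (11). Then (8) and (9) hold with $(Y,Z)$ in place of $(Y^B,Z^B)$, with constants that also depend on $\Lambda$.*

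The proof is in Appendix B. The only new term in the error equation is $K|U|^2$. Condition (11) keeps $D$ bounded outside an event whose probability is controlled by the loss. While $D$ is bounded, passing to $\sinh(8KD)$ absorbs the new term.

It remains to introduce the approximation target used in [19]. Define

$$
\widetilde Z_n^\pi=\frac{\mathbb E_{t_n}[Y_{t_{n+1}}^B\Delta W_n]}{\Delta t_n},\qquad \mathcal A(\theta)=\sum_{n=0}^{N-1}\mathbb E|\widetilde Z_n^\pi-Z_n^\theta|^2\Delta t_n.
$$

Let $\bar Z$ be the step process with values $\bar Z_n=\Delta t_n^{-1}\,\mathbb E_{t_n}\int_{t_n}^{t_{n+1}}Z_t^B\,dt$, and put $\omega(\pi)=\|Z^B-\bar Z\|_{\mathcal H}^2$.

**Lemma 3 (Approximation target).** *We have*

$$
\|Z^B-\hat Z\|_{\mathcal H}^2\le\omega(\pi)+2\mathcal A(\theta)+C_Bh.
$$

*Moreover, $\omega(\pi)\le C_B$, and $\omega(\pi)\to0$ as $h\to0$.*

*Proof.* The process $\bar Z$ is the orthogonal projection of $Z^B$ onto the adapted step processes on $\pi$. These projections are contractions. As $h\to0$, they converge to the identity on bounded continuous adapted processes, which are dense. Together with (7), this proves the claims about $\omega$. Orthogonality also gives

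$$
\|Z^B-\hat Z\|_{\mathcal H}^2=\omega(\pi)+\|\bar Z-\hat Z\|_{\mathcal H}^2.
$$

Let $I_n=\int_{t_n}^{t_{n+1}}f^B(t,X_t,Y_t^B,Z_t^B)\,dt$. The BSDE and Itô's isometry give $\bar Z_n-\widetilde Z_n^\pi=\mathbb E_{t_n}[I_n\Delta W_n]/\Delta t_n$. By the conditional Bessel inequality and (7),

$$
\sum_n\mathbb E|\bar Z_n-\widetilde Z_n^\pi|^2\Delta t_n\le\sum_n\mathbb EI_n^2\le C_Bh.
$$

Hence $\|\bar Z-\hat Z\|_{\mathcal H}^2\le2\mathcal A(\theta)+C_Bh$. ∎

**Theorem 3 (Convergence for HJB equations).** *Under Assumptions 1 and 2, let $(Y,Z)$ be any solution of (2), and put $\varepsilon_B=\sup_t\mathbb E|Y_t-Y_t^B|^2$. Then, for every $\theta$,*

$$
\max_n\mathbb E|Y_{t_n}-Y_n^\pi|^2\le C_B\big(h+\mathcal L(\theta)\big)+2\varepsilon_B, \tag{12}
$$

*and under (11) the term $2\varepsilon_B$ can be deleted. Furthermore,*

$$
\inf_\theta\mathcal L(\theta)\le C_B\Big(h+\omega(\pi)+\inf_\theta\mathcal A(\theta)\Big). \tag{13}
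$$

*Consequently, for every $\delta>0$ there are constants $C_1',C_2'$, independent of the grid, the network classes and $\theta$, such that*

$$
\max_n\mathbb E|Y_{t_n}-Y_n^\pi|^2\le C_1'\big(h^{1/2}+\mathcal L(\theta)+\delta\big), \tag{14}
$$

$$
\inf_\theta\mathbb E|g(X_N^\pi)-Y_N^\pi|\le C_2'\Big(h^{1/2}+\inf_\theta\mathcal A(\theta)\Big)+\sqrt\delta. \tag{15}
$$

*Proof.* Inequality (12) follows from (8) and the triangle inequality. Under (11), use Theorem 2 instead. For (13), choose $\theta_{u_0}=Y_0^B$ in (9) and apply Lemma 3, noting that $\mathcal A$ does not depend on $\theta_{u_0}$.

Since $h\le\sqrt{Th}$ and $\varepsilon_B<\infty$, inequality (12) gives (14).

For (15), fix the constant $C_B$ of (13). By Lemma 3, there is $h_0>0$ such that $C_B\,\omega(\pi)\le\delta/4$ whenever $h\le h_0$. Since $\omega$ is bounded, there is then $C'$ with $C_B(h+\omega(\pi))\le C'h+\delta/4$ on all grids. Writing $A=\inf_\theta\mathcal A(\theta)$, we obtain

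$$
\inf_\theta\mathbb E|g(X_N^\pi)-Y_N^\pi|\le\sqrt{C'h}+\frac{\sqrt\delta}{2}+\sqrt{C_BA}\le\sqrt{C'h}+\frac{C_BA}{2\sqrt\delta}+\sqrt\delta.\qquad∎
$$

**Remark 1 (Comparison with [19]).** Taking $\delta=C_pD_\beta B^{-\beta/(2\bar q)}$ in (14) and (15) gives the two inequalities of [19, Theorem 5]. There the infimum of $\mathcal A$ is split into the layers $n=0$ and $n\ge1$, and the right side has a further nonnegative term $\inf|Y_0-\theta_{u_0}|^2$.

In [19], this value of $\delta$ is introduced as an upper bound for $\varepsilon_B$, so the last term of (12) is at most $2\delta$ in that setting. We did not use this bound. As in the proof in [19], the constants depend on $B$, and Section 4 shows that they must. For fixed $B$ and $\delta$, inequality (14) alone therefore says little. Its quantitative content is in (12) and Theorem 2.

**Remark 2 (Rate for the minimal loss).** Zhang's theorem [18] states that the projection error $\omega(\pi)$ is $O(h)$ if Assumption 1 holds and the generator is uniformly Lipschitz in $(x,y,z)$ and uniformly $\frac12$-Hölder in $t$. It applies to $f^B$ when $f=-\frac12|z|^2$. Then (13) becomes $\inf\mathcal L\le C'(h+\inf\mathcal A)$, with $C'$ depending on $B$ and no additive term. This refinement is not used in Theorem 3.

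**Remark 3 (Error of a trained network).** Inequality (15) controls a first moment, so it cannot be inserted into (14). The two halves of Theorem 2 do combine. Under (11), every $\theta$ with $\mathcal L(\theta)\le\inf\mathcal L+\epsilon$ satisfies

$$
\operatorname{Err}(Y,Z)\le C_B\Big(h+\epsilon+\inf_{\phi_n\in\mathcal N_n}\|Z-\hat Z\|_{\mathcal H}^2\Big).
$$

### 3.3 Convergence Analysis for Allen–Cahn Type Equations

Now let $f(y)=y-y^3$ and impose only Assumption 1. This generator is continuous and satisfies $(y-y')(f(y)-f(y'))\le|y-y'|^2$, and $g(X_T)$ has all moments. By [4], equation (2) then has a unique solution, and $\sup_t|Y_t|$ and $\int_0^T|Z_t|^2dt$ have all moments.

**Theorem 4 (Allen–Cahn equations).** *Let $h\le\frac12$, and allow arbitrary measurable functions $\phi_n$.*

1. *For every $\theta$, $\operatorname{Err}(Y,Z)\le C(h+\mathcal L(\theta))$.*
2. *If $g(X_T)$ is not almost surely constant, then $\liminf_{h\to0}\inf_\theta\mathcal L(\theta)>0$ on uniform grids.*

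The proof is in Appendix C. Part 2 rests on the moment explosion of explicit Euler schemes, found for SDEs by Hutzenthaler, Jentzen and Kloeden [10] and for backward schemes by Lionnet, dos Reis and Szpruch [15].

**Remark 4.** Part 1 contains the first inequality of [19, Theorem 2]. The second inequality there bounds $\inf\mathcal L$ by a constant times the sum of $h$ and the errors in approximating certain square-integrable functions of $X_n^\pi$. Take $d=1$, $X=W$ and $g=\sin$. On each grid, sufficiently wide networks make those errors smaller than $h$ [9]. The inequality would then give $\inf\mathcal L=O(h)$, contradicting part 2. The obstruction comes from rare paths and need not be visible in a sampled loss.

## 4 Limits of the Estimates

Throughout this section, $d=1$, $T=1$, $X=W$ and $f=-\frac12z^2$.

### 4.1 Zero Terminal Condition

Let $g=0$, so that $(0,0)$ solves both (2) and its truncation. For a deterministic function $\beta$, put

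$$
M_t=\exp\Big(\int_0^t\beta\,dW-\frac12\int_0^t\beta^2ds\Big),\qquad Y'=-\log(1+M),\qquad Z'=-\frac{\beta M}{1+M}.
$$

Then $dY'=\frac12(Z')^2dt+Z'dW$ and $Y_0'=-\log2$. Also $\mathbb EM_t^{1/2}=\exp(-\frac18\int_0^t\beta^2ds)$.

**The constants must grow with $B$.** Take $\beta=B$, $\theta_{u_0}=-\log2$ and $Z_n^\theta=Z'_{t_n}$. This control is a single logistic neuron in $W_{t_n}$ and is bounded by $B$. As $h\to0$, $Y_N^\pi\to Y_1'$ in $L^2$. Since $\log(1+x)\le4x^{1/4}$,

$$
\mathcal L(\theta)\to\mathbb E\log^2(1+M_1)\le16e^{-B^2/8}.
$$

The error at time zero stays equal to $\log2$. Hence the constant in (8) and (12) must grow exponentially in $B^2$, and $C_1'$ in [19, Theorem 5] cannot be uniform in $B$.

**Condition (11) cannot simply be dropped from Theorem 2.** Take $\beta(t)=1/(1-t)$. Then $M_t\to0$ almost surely as $t\to1$. For $p\ge1$ we have $|Y'|^p\le(2p)^pM^{1/2}$ and $|Z'|^p\le\beta^pM^{1/2}$, so $\sup_{t<1}\mathbb E[|Y_t'|^p+|Z_t'|^p]<\infty$. Thus $(Y',Z')$ is a second solution of (2). The choice $\theta_{u_0}=0$, $\phi_n=0$ has zero loss and does not approximate it.

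### 4.2 Linear Terminal Condition

Let $g(x)=x$ and $B\ge1$. Then $Y_t^B=W_t-(1-t)/2$ and $\widetilde Z_n^\pi=1$. Suppose that each $\mathcal N_n$ contains only the constant $1-\epsilon$, where $0<\epsilon\le2$. Then $\mathcal A=\epsilon^2$, while the left side of (15) equals $\epsilon\,\mathbb E|W_1|\ge\frac34\epsilon$.

For $\delta\le1$, taking $\epsilon=2\sqrt\delta$ and $h\to0$ forces $C_2'\ge1/(8\sqrt\delta)$. So a bound on the first moment that is linear in $\mathcal A$ needs the additive term, and its constant must depend on that term. In particular, the intermediate estimate [19, Theorem 4], which has no such term, fails for small $\epsilon$.

## 5 Conclusion

The interpolated Deep BSDE scheme solves the original backward equation up to a terminal mismatch and a residual of order $\sqrt h$. With bounded controls, the energy inequality then gives the HJB theorem of [19]. Under the BMO condition, a stopping argument removes the truncation error as well. For the Allen–Cahn generator the loss still bounds the error, but it cannot tend to zero on uniform grids unless the terminal value is constant.

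## Appendix A: Assumptions for the Convergence Analysis

**Assumption 1.** The coefficients $\mu$ and $\sigma$ are uniformly Lipschitz in $x$ and uniformly $\frac12$-Hölder in $t$. The function $g$ is Lipschitz.

**Assumption 2.** There are constants $K,K',B>0$ with the following properties.

**H₁.** For all arguments,

$$
\begin{aligned}
|f(t,x,y,z)|&\le K(1+|y|+|z|^2),\\
|f(t,x,y,z)-f(t,x,y',z')|&\le K|y-y'|+K(1+|z|+|z'|)|z-z'|,\\
|f(t,x,y,z)-f(t',x',y,z)|&\le K'(1+|y|+|z|^2)\big(|t-t'|^{1/2}+|x-x'|\big).
\end{aligned}
$$

**H₂.** Every admissible control satisfies $|Z_n^\theta|\le B$.

**H₃.** The mesh satisfies $Kh\le\frac12$.

Assumption 1 and H₁ follow from the hypotheses of [19, Theorem 5], with $K=C_f$. The integrability in our definition of a solution follows from hypothesis H₃* there.

Condition H₂ makes precise hypothesis H₄* of [19], which asks for projected and uniformly bounded network outputs. We read it as it is used in Appendix D of that paper: the outputs lie in the truncation ball. We call the radius of this ball $B$. In [19] it is written $\rho B$, with $\rho=1$ for $f=-\frac12|z|^2$.

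Condition H₃ is weaker than the restriction $(2C_f+\lambda_1)h<1$ imposed in that appendix. We use it only in Lemma 1, so it is unnecessary for $f=-\frac12|z|^2$. The ellipticity, differentiability and weak coupling hypotheses of [19] are not needed.

## Appendix B: Proof of Theorem 2

Let $D=Y-\hat Y$ and $U=Z-\hat Z$. Since $|Z|+|\hat Z|\le2B+|U|$, equations (2) and (6) give

$$
dD=-a\,dt+U\cdot dW,\qquad |a|\le K|D|+b|U|+K|U|^2+|r|. \tag{16}
$$

The process $U$ satisfies (11) with constant $\Lambda'=2\Lambda+2B^2T$. Put $\eta^2=\mathbb ED_T^2+\|r\|_{\mathcal H}^2$. Estimate (10) still holds, so Lemma 1 gives $\eta^2\le C_B(h+\mathcal L(\theta))$. For the analogue of (8), it suffices to prove

$$
\sup_t\mathbb ED_t^2+\|U\|_{\mathcal H}^2\le C_B\,\eta^2. \tag{17}
$$

**Step 1: A rough bound.** Define

$$
S_t=e^{KT}\,\mathbb E_t\Big[|D_T|+\int_0^T|r_s|\,ds\Big],\qquad S^*=\sup_tS_t,\qquad m_0=e^{KT}\big(b^2T+(K+1)\Lambda'\big).
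$$

The process $S$ is a continuous martingale, and Doob's inequality gives $\|S^*\|_2\le C\eta$. By (16) and $b|U|\le b^2+|U|^2$, for $t\le s\le T$,

$$
\mathbb E_t|D_s|\le e^{-KT}(S_t+m_0)+K\int_s^T\mathbb E_t|D_v|\,dv.
$$

Gronwall's lemma gives $|D_t|\le S_t+m_0$. By continuity, this holds almost surely for all $t$ at once.

Put $m=1+m_0$ and $\tau=\inf\{t:S_t\ge1\}\wedge T$. We have $S^*\ge1$ on $\{\tau<T\}$, and $|D_T|\le S^*$ always. Hence

$$
\sup_{\tau\le t\le T}|D_t|\le mS^*,\qquad \mathbb E\int_\tau^T|U|^2dt\le\Lambda'\,\mathbb P(\tau<T)\le\Lambda'\|S^*\|_2^2. \tag{18}
$$

If the constant $S_0$ is at least $1$, then $\tau=0$ and (17) follows. Otherwise $|D|\le m$ on $[0,\tau]$.

**Step 2: The energy estimate before $\tau$.** Set

$$
\gamma=8K,\qquad V=\frac{\sinh(\gamma D)}{\gamma},\qquad c=\cosh(\gamma D),\qquad H=cU.
$$

By Itô's formula, $dV=-\alpha\,dt+H\cdot dW$ with $\alpha=ca-\frac12\gamma^2V|U|^2$. For $x\ge0$ we have $x\le\sinh x\le x\cosh x\le(1+x)\sinh x$. Thus, on $[0,\tau]$,

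$$
|D|\le|V|\le c|D|\le(1+\gamma m)|V|,\qquad \gamma|V|\le c\le e^{\gamma m}.
$$

Together with (16), this gives

$$
\begin{aligned}
2V\alpha\le2c|V||a|
&\le2K(1+\gamma m)V^2+2b|V||H|+\tfrac14|H|^2+2e^{\gamma m}|V||r|\\
&\le\lambda V^2+\tfrac12|H|^2+e^{2\gamma m}r^2,
\end{aligned}
$$

where $\lambda=2K(1+\gamma m)+4b^2+1$. Since $|U|\le|H|$ and $|V_\tau|\le e^{\gamma m}mS^*$, Lemma 2 yields

$$
\sup_t\mathbb ED_{t\wedge\tau}^2+\mathbb E\int_0^\tau|U|^2dt\le3e^{\lambda T+2\gamma m}\big(m^2\|S^*\|_2^2+\|r\|_{\mathcal H}^2\big).
$$

Both $m$ and $\lambda$ are at most $C(1+B^2)$. Combining this estimate with (18) proves (17).

**Step 3: The converse estimate.** The forward argument for (9) acquires only the additional term $K\int_0^T|U|^2dt$, and

$$
\mathbb E\Big(\int_0^T|U|^2dt\Big)^2=2\,\mathbb E\int_0^T|U_t|^2\,\mathbb E_t\Big[\int_t^T|U_s|^2ds\Big]dt\le2\Lambda'\|U\|_{\mathcal H}^2.
$$

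In place of (7), use $|Y_0|\le e^{KT}(\mathbb E|g(X_T)|+KT+K\Lambda)$, which follows from (2) by Gronwall's lemma. The rest of that argument is unchanged. ∎

## Appendix C: Proof of Theorem 4

**Part 1.** We may assume that $\mathcal L(\theta)<\infty$. Put $\Phi_n(y)=(1-\Delta t_n)y+\Delta t_n\,y^3$, so that

$$
Y_{n+1}^\pi=\Phi_n(Y_n^\pi)+Z_n^\theta\cdot\Delta W_n,\qquad \Phi_n'\ge1-\Delta t_n.
$$

Since $\mathbb E_{t_n}|Y_{n+1}^\pi|^2=\Phi_n(Y_n^\pi)^2+|Z_n^\theta|^2\Delta t_n$, backward induction shows that $\Phi_n(Y_n^\pi)$, $Y_n^\pi$ and $Z_n^\theta$ are square integrable.

By Itô's formula, $df(Y_t)=\nu_t\,dt+\zeta_t\cdot dW_t$, where $\nu=-f'(Y)f(Y)-3Y|Z|^2$ and $\zeta=f'(Y)Z$. Define

$$
\rho_n=\int_{t_n}^{t_{n+1}}\big(f(Y_t)-f(Y_{t_n})\big)dt,\qquad c_n=2\,\mathbb E\Big[\Big(\int_{t_n}^{t_{n+1}}|\nu|\,dt\Big)^2+\int_{t_n}^{t_{n+1}}|\zeta|^2dt\Big].
$$

Then $\mathbb E\rho_n^2\le c_n\Delta t_n^2$, and the moment bounds on $(Y,Z)$ give $\sum_nc_n\le C$.

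The error $e_n=Y_{t_n}-Y_n^\pi$ satisfies

$$
e_{n+1}+\rho_n=\big[\Phi_n(Y_{t_n})-\Phi_n(Y_n^\pi)\big]+\int_{t_n}^{t_{n+1}}(Z-\hat Z)\cdot dW.
$$

The two terms on the right are orthogonal, and the first has absolute value at least $(1-\Delta t_n)|e_n|$. The second moment of the left side is at most $(1+\Delta t_n)(\mathbb Ee_{n+1}^2+c_n\Delta t_n)$. Since $\Delta t_n\le\frac12$,

$$
\mathbb Ee_n^2+\mathbb E\int_{t_n}^{t_{n+1}}|Z-\hat Z|^2dt\le(1+10\Delta t_n)\,\mathbb Ee_{n+1}^2+6hc_n.
$$

Iterate this inequality and use $\mathbb Ee_N^2\le2\mathcal L(\theta)+Ch$.

**Part 2.** Suppose that $\mathcal L(\theta)\to0$ along a sequence of parameters and uniform grids with $h\to0$. Put $v_n=\sqrt h\,|Y_n^\pi|$. Eventually $\mathbb Ev_N^2\le1$. Moreover,

$$
\mathbb E_{t_n}v_{n+1}\ge\sqrt h\,|\Phi_n(Y_n^\pi)|\ge v_n^3.
$$

Jensen's inequality gives $\mathbb Ev_n^{3p}\le\mathbb Ev_{n+1}^p$ for $p\ge1$. Hence $\mathbb Ev_{n+1}^{2k}\le1$ for $k=3^{N-n-1}$.

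Given $\mathcal F_{t_n}$, the variable $\sqrt h\,Y_{n+1}^\pi$ is Gaussian with variance $h^2|Z_n^\theta|^2$. A Gaussian variable with variance $s^2$ has $2k$-th moment at least $(2k-1)!!\,s^{2k}\ge k!\,s^{2k}\ge(ks^2/3)^k$. Another use of Jensen's inequality gives $kh^2\,\mathbb E|Z_n^\theta|^2\le3$, and therefore

$$
\mathbb E|\hat Z_t|^2\le9h^{-2}\,3^{-(T-t)/h}\qquad(0\le t<T).
$$

Thus $\hat Z\to0$ in $L^2(\Omega\times[0,T'])$ for every $T'<T$. By part 1, $\hat Z\to Z$, so $Z=0$. Then $Y$ solves an ordinary differential equation with the deterministic initial value $Y_0$. Hence $g(X_T)=Y_T$ is constant, a contradiction. ∎
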